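# Compact Codes for Every Norm: Near Neighbor Search with Few Bits and a Short Re-ranking List

Claude

*Autonomous unpublished manuscript*

## Abstract

Large image databases are often searched in two stages: short codes select a few candidates, which are then re-ranked using their full vectors. Short codes are known to suffice for the Euclidean distance. We study how long they must be for an arbitrary norm on $\mathbb R^d$.

For $10\le c\le O(\log d)$, we show that any $n$ points can be indexed with $O(d^{O(1/c)}\log d\log n)$ bits per point. For each query, with high probability, a $c$-approximate nearest neighbor is among $B$ candidates, where $B$ is the bit length of one uncompressed vector. No separability assumption is needed.

We also prove two lower bounds for the spectral norm, valid for arbitrary indexes when $n\le 2^{d^{1/8}}$. For constant $c$, $d^{\Omega(1/c)}\log n$ bits are necessary even with $\sqrt n$ candidates. Without re-ranking, $d^{\Omega(1)}$ bits are necessary even at $c=\Theta(\log d)$, where our codes use $O(\log d\log n)$.

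For the earth mover's distance on $d$ bins, the same method achieves approximation $3+\epsilon$ with $O(\epsilon^{-2}\log^3 d\log n)$ bits per point. These results concern memory. A query scans all the codes, and the construction searches over all representable queries unless they come from a distribution that can be sampled.

## 1. Introduction

An image search engine can rarely keep all of its descriptors in main memory. A common solution is to keep a short code for each image, scan the codes to form a shortlist, and fetch only the shortlisted descriptors. The size of the database that one machine can serve is then set by the length of the codes.

Min et al. [21] asked for an explicit bound on this length. Their Compact Projection stores the signs of random projections. They argued that $O(\log n)$ bits per point suffice when the distance is Euclidean, the data lie on a sphere, and the data are *weakly separable*, meaning that few points make a small angle with any one query. Indyk and Wagner [16] later obtained $O(\log n)$ bits per point for arbitrary Euclidean data of bounded precision.

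The appropriate distance, however, depends on the application. Histograms are often compared by the earth mover's distance [23], and matrices by the spectral norm. Replacing a general norm by a Euclidean one can lose a factor of $\sqrt d$ in accuracy. Sketching the distance directly is also expensive: already in $\ell_\infty$, estimating a distance within a factor $c$ takes $\Omega(d/c^2)$ bits [7]. This suggests that compact codes might exist only for special norms.

In this paper, we show that they exist for every norm, and that the second stage of the search is what makes this possible. Our algorithm *creates* a form of weak separability. Whenever some query makes a small angle with too many points, it uses that query to improve the description of all of them. Each point can be improved only a few times, and the cost of storing the query is shared. Signs of random projections then finish the job.

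For each fixed $c\ge10$, our bounds show that the hardest norm requires $d^{\Theta(1/c)}\log n$ bits per point. This holds for large $d$, for $n\le2^{d^{1/8}}$, and for shortlists of length between the bit length of one vector and $\sqrt n$. At $c=\Theta(\log d)$ and $n$ polynomial in $d$, re-ranking reduces the required length exponentially.

## 2. Problem Statement and Algorithm

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, $d\ge2$. The database $X=x_1,\dots,x_n$ and the query $q$ are given in a fixed *$B$-bit format*. This is a set $\mathcal U\subset\mathbb R^d$ of at most $2^B$ vectors whose nonzero distances lie in $[2^{-B},2^B]$. We assume $n\ge9$ and $B\ge\log n$, where $\log$ is binary.

**Problem 1 ($(c,T)$-shortlisting).** *Encode $X$ as an index of $nk$ bits. Given only the index and a query $q\in\mathcal U$, list at most $T$ positions, one of which satisfies $\|q-x_i\|\le c\min_{x\in X}\|q-x\|$.*

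We call $k$ the number of bits per point. The encoder and the query procedure know the norm and the format, and they share a random string. Everything that depends on $X$ is charged to the index. A scheme must succeed with probability at least $2/3$ for each fixed $X$ and $q$. The second stage reads the listed vectors and returns the closest.

By John's theorem [18], we can choose coordinates in which the Euclidean norm $|\cdot|$ satisfies
$$\|w\|\le|w|\le\sqrt d\,\|w\|.$$
Angles $\theta(\cdot,\cdot)$ refer to these coordinates. For $\tau\ge0$, define the *shrinkage map*
$$S_\tau(w)=\arg\min\{|w'| : \|w'-w\|\le\tau\}.$$
For $\ell_\infty$, this is soft thresholding.

Fix an integer $1\le t\le\log d$, and set
$$c=4t+6,\qquad \delta=(c\sqrt d)^{-1/t},\qquad h=\lfloor T/2\rfloor,\qquad k_0=\lceil16\pi^2\delta^{-2}\ln n\rceil .$$
Note that $\delta^{-2}\le100\,d^{1/t}$.

Each point $x$ has its own radius $r$, center $z$ and integer level $j$. These determine a residual for the point and one for the query:
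$$u=S_{2jr}(x-z),\qquad v(q)=S_{(2j+1)r}(q-z).\tag{1}$$
We use three terms.

- The point is *resolved* if $|u|\le r$.
- To *settle* the point, increase $j$ by one for as long as the point is unresolved and $|S_{(2j+2)r}(x-z)|<\delta|u|$.
- An unresolved point *collides* with $q$ if $v(q)\ne0$ and $\cos\theta(u,v(q))\ge\delta/2$.

Below, $\sigma$ records the sign of each coordinate as a bit.

---

**Algorithm 1** Code Generation

1. Sample $\lceil(n/h)\ln n\rceil$ database points independently and uniformly. Store these *landmarks* in full, with their positions in $X$.
2. For each $x$, let $x^\circ$ be its nearest landmark and $s=\|x-x^\circ\|$. If $s=0$, flag $x$ and skip it from now on. Otherwise let $r$ be the smallest power of $1+1/c$ that is at least $s/(c-1)$. Set $z=x^\circ$ and $j=0$, and settle $x$.
3. **While** some $q\in\mathcal U$ collides with at least $h$ points, append $q$ to a *dictionary* and *move* each colliding point as follows.
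   - Let $\alpha=2^ir$ be the largest number of this form with $\alpha\le|u|$.
   - Record the dictionary position of $q$, together with $j$ and $i$.
   - Set $z\leftarrow z+\frac{\delta\alpha}{2}\,v(q)/|v(q)|$, and settle the point.
4. Draw $R\in\mathbb R^{k_0\times d}$ with independent $N(0,1)$ entries. For each point, store its landmark's position, $r$, its records, its final level, whether it is resolved, and $\sigma(Ru)$.

---

**Algorithm 2** Query Procedure

1. List the landmark nearest to $q$. Let $\rho$ be its distance from $q$.
2. For each unflagged point, recover $z$ by replaying its records.
   - If it is resolved, list it when $\|q-z\|+(2t+1)r<\rho$.
   - Otherwise, list it when $v(q)\neq0$ and the Hamming distance between $\sigma(Ru)$ and $\sigma(Rv(q))$ is at most $\frac{k_0}{\pi}\arccos\frac{3\delta}4$.
3. Keep the first $T$ listed points for re-ranking.

---

## 3. Correctness and Computational Complexity

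The sign bits measure angles, by the following standard fact.

**Lemma 1** ([13])**.** *A standard Gaussian vector has inner products of different signs with nonzero vectors $u$ and $v$ with probability $\theta(u,v)/\pi$.*

The shrinkage map turns closeness in the given norm into a bound on the angle.

**Lemma 2.** *If $x$ is settled and unresolved, and $\|q-x\|\le r$, then $v(q)\ne0$ and $\cos\theta(u,v(q))\ge\delta$.*

When Step 3 of Algorithm 1 ends, every query collides with fewer than $h$ points. This is weak separability for the residuals (1), at angle $\arccos(\delta/2)$. The next lemma shows that it is reached cheaply.

**Lemma 3.** *Each point is moved at most $H=1+8\delta^{-2}\ln(c^2d)=O(d^{1/t}\log d)$ times, and its level never exceeds $t$. A resolved point satisfies $\|x-z\|\le(2t+1)r$.*

These lemmas give our main result.

**Theorem 1.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$, let $1\le t\le\log d$ be an integer, and let $B\le T\le n$. Then $(4t+6,T)$-shortlisting can be solved with success probability at least $1-3/n$ using*
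$$k=O\!\left(d^{1/t}\log d\,\log n\right)$$
*bits per point. The implied constant is absolute.*

*Proof.* See the appendix. □

If $H>n$, storing the vectors verbatim already meets this bound. We therefore assume $H\le n$ from now on.

**Corollary 1.** *With exact real arithmetic, the scheme has the following costs.*

- *Index space: $O(nH\log n)$ bits.*
- *Query: $O(nH)$ evaluations of the shrinkage map or the norm, $O(ndH\log n)$ arithmetic operations, and at most $T$ full vectors read.*
- *Construction: at most $nH/h+1$ searches through $\mathcal U$.*
- *Construction for a query distribution: for $0<\beta<1$, the searches can be replaced by tests of $O(\beta^{-1}(nH/T)\log n)$ sampled queries. A fresh query from the distribution then succeeds with probability at least $1-\beta-4/n$.*

*Proof.* Each pass of Step 3 moves at least $h$ points, so there are at most $nH/h$ passes. Replaying one record takes one evaluation of the shrinkage map. Together with Theorem 1, this gives the first three items.

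For the last item, test independent samples, and stop when $\lceil\beta^{-1}\ln(n(nH+1))\rceil$ consecutive samples cause no move. The algorithm visits at most $nH+1$ configurations. Suppose that in one of them the queries with at least $h$ collisions have mass above $\beta$. The algorithm stops there with probability at most $1/(n(nH+1))$. So, except with probability $1/n$, this mass is at most $\beta$ at the end. The proof of Theorem 1 applies to every other query. □

The form of the exponent cannot be improved, even with very long shortlists. For the next two theorems, let $d=m^2$ and give the $m\times m$ real matrices the spectral norm. The format consists of the matrices whose entries are multiples of $m^{-2}$ of magnitude at most $m^4$, so $B=O(d\log d)$. Both theorems apply to arbitrary indexes, with no limit on running time.

**Theorem 2.** *Fix $c\ge1$. If $d$ is large enough, $n\le2^{d^{1/8}}$ and $T\le n/256$, then $(c,T)$-shortlisting in the spectral norm requires*
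$$k=\Omega_c\!\left(d^{1/(12c+24)}\log(n/T)\right).$$

Some lower limit on $T$ in Theorem 1 is also unavoidable.

**Theorem 3.** *If $d$ is large enough, $1\le c\le d^{1/20}$ and $4T\le n\le2^{d^{1/8}}$, then $(c,T)$-shortlisting in the spectral norm requires*
$$kT=\Omega\!\left(d^{1/16}/c\right).$$

For example, take $n=d^3$ and $c=4\lfloor\log d\rfloor+6$. An index that must name the answer itself needs $\Omega(d^{1/16}/\log d)$ bits per point. An index that may name $O(d\log d)$ candidates needs only $O(\log^2d)$.

## 4. Comparison with Previous Results

**Euclidean codes.** Signs of random projections were introduced for similarity search by Charikar [8], and Min et al. [21] studied them in the two-stage setting. Indyk and Wagner [16] achieve approximation $1+\epsilon$ without re-ranking, using $O(\epsilon^{-2}\log n\log(1/\epsilon))$ bits per point for polynomially bounded integer coordinates. Applied to a general norm through John's theorem, such codes give approximation $O(\sqrt d)$. Theorem 1 reduces this to $O(\log d)$, at the price of a shortlist and an extra factor $\log d$ in length.

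**Distance sketches.** The lower bound of [7] shows that Theorem 1 cannot be obtained by sketching each distance separately. The closest earlier result is the average-distortion sketch of Bao et al. [6], which avoids such lower bounds in $\ell_p$ by preserving the average distance under a known distribution. Theorem 1 covers all norms and bounds the number of false candidates for each query. We know of no earlier index that achieves constant approximation in every norm with $d^{1-\Omega(1)}\,\mathrm{polylog}\,n$ bits per point.

**Search in general norms.** Andoni et al. obtain approximation $O(\log d)$ for every norm with few memory probes [4], and subpolynomial approximation with sublinear query time [5]. Kush et al. [20] make the preprocessing efficient for $\ell_p$. These structures use $n^{1+\epsilon}\mathrm{poly}(d)$ space to save time, whereas ours uses a linear scan to save space. Our levels split John's factor $\sqrt d$ into $t$ pieces. This parallels the use of several random-walk steps in Naor's spectral gap inequality [22], on which [4] is based.

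**Learning from violated queries.** Describing an object by the few queries that correct a running estimate of it is an idea found in Aaronson [1] and in Hardt and Rothblum [14]. Applied to a single point it saves nothing, since a query is as long as the point. Algorithm 1 stores a query only when it corrects many points, and leaves the remaining errors to the second stage. Coding residuals relative to coarse centers is standard in image retrieval [17].

**Lower bounds.** Our hard instances build on the vector-in-subspace problem, and Lemma 5 below is a relative of the rectangle bound of Klartag and Regev [19]. The layered instance in Theorem 2 was suggested by the $\ell_\infty$ instance of Andoni, Croitoru and Pătraşcu [2].

## 5. Application to Image Histograms

In this section, we apply the same method to norms that embed into $\ell_1$. The distortion of such an embedding normally multiplies the approximation factor. With a shortlist, it affects only the code length.

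**Theorem 4.** *Suppose that a linear map $A:\mathbb R^d\to\mathbb R^N$ satisfies $\|w\|\le\|Aw\|_1\le D\|w\|$ for all $w$. Let $0<\epsilon\le1$ and $B\le T\le n$. Then $(3+\epsilon,T)$-shortlisting can be solved with success probability at least $1-3/n$ using*
$$k=O\!\left(\epsilon^{-2}D^2\log(2N)\log n\right).$$

**Earth mover's distance.** Consider histograms of equal total mass on $d$ bins, with a fixed ground metric on the bins.

**Corollary 2.** *For every ground metric, $0<\epsilon\le1$ and $B\le T\le n$, $(3+\epsilon,T)$-shortlisting under the earth mover's distance can be solved with $O(\epsilon^{-2}\log^3d\log n)$ bits per point.*

*Proof.* After subtracting a fixed histogram, the distance is a norm on vectors of sum zero. By [11], there is a random tree metric that dominates the ground metric and stretches each distance by $O(\log d)$ in expectation. By Carathéodory's theorem, $O(d^2)$ trees suffice, and each can be taken to have $O(d)$ edges.

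On a tree, the transport cost is the sum over edges of the edge length times the absolute mass imbalance across the edge. This is the $\ell_1$ norm of a linear map. Concatenating these maps, weighted by their probabilities, gives $D=O(\log d)$ and $N=O(d^3)$. □

**Comparison with existing approaches.** Embeddings into $\ell_1$ [8, 15] give short codes with approximation $O(\log d)$ on a planar grid, and on any ground metric when combined with [11]. On the planar grid, the sketches of [3] give approximation $O(1/\epsilon)$ with about $d^\epsilon$ bits. Corollary 2 gives constant approximation and polylogarithmic length together. Unlike those methods, it needs a shortlist and does not estimate distances.

**The factor 3 is sharp.** Theorem 4 cannot be extended below 3 for the class of norms that it covers.

**Theorem 5.** *Fix $1\le c<3$. If $n$ and $d/\log n$ are large enough, there are a norm on $\mathbb R^d$ within a factor $10$ of the Euclidean norm, and a format with $B=O(d)$, for which $(c,T)$-shortlisting with $T\le\sqrt n$ requires $k=\Omega_c(d)$.*

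Euclidean space embeds into $\ell_1^{O(d)}$ with constant distortion [12]. So for this norm, when $B\le T\le\sqrt n$, the code length drops from $\Omega(d)$ at every fixed $c<3$ to $O(\log d\log n)$ at every fixed $c>3$.

## 6. Discussion

Compact codes followed by re-ranking work in every norm, without any separability assumption. Several questions remain open. Our upper and lower exponents, roughly $4/c$ and $1/(12c)$, differ by a constant factor. We do not know how to carry out Step 3 of Algorithm 1 in polynomial time for worst-case queries. We also do not know whether 3 is the threshold for the earth mover's distance itself. Finally, our constants are large and we report no experiments. The sampled construction in Corollary 1 is the natural version to test on image data.

## Appendix: Proofs and Derivations

**Proof of Lemma 2.** Write $\mathcal B(w,\tau)$ for the closed $\|\cdot\|$-ball of radius $\tau$ about $w$, and let $v=v(q)$. Since $\|q-x\|\le r$,
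$$\mathcal B(x-z,2jr)\subset\mathcal B(q-z,(2j+1)r)\subset\mathcal B(x-z,(2j+2)r).$$
The vector $v$ is the shortest point of the middle ball, which is convex and contains $u$. Hence $\langle u-v,v\rangle\ge0$. The second inclusion and the settling rule give
$$|v|\ge|S_{(2j+2)r}(x-z)|\ge\delta|u|>0.$$
Therefore $\cos\theta(u,v)\ge|v|/|u|\ge\delta$. □

**Proof of Lemma 3.** Initially, $|u|\le\sqrt d\,s\le c\sqrt d\,r=\delta^{-t}r$.

Consider a move, and let $\hat v=v(q)/|v(q)|$. The vector $u-\frac{\delta\alpha}2\hat v$ lies within distance $2jr$ of $x-z_{\rm new}$. Since $\langle u,\hat v\rangle\ge\delta|u|/2$ and $|u|/2<\alpha\le|u|$,
$$|u_{\rm new}|^2\le|u|^2-\tfrac12\delta^2\alpha|u|+\tfrac14\delta^2\alpha^2\le|u|^2-\tfrac14\delta^2\alpha|u|\le(1-\delta^2/8)|u|^2.$$
Each increase of $j$ multiplies $|u|$ by less than $\delta$. Both operations require $|u|>r$. So there are at most $H$ moves and at most $t$ increases. Finally, a resolved point has $\|x-z\|\le2jr+\|u\|\le(2t+1)r$. □

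**Proof of Theorem 1.** We first record what the landmarks provide.

**Lemma 4.** *For a fixed $q$, with probability at least $1-1/n$, fewer than $h$ database points are at distance less than $\rho$ from $q$. For every $x$, its distance $s$ to the landmarks satisfies $|s-\rho|\le\|q-x\|$.*

*Proof.* The sample misses the $h$ points closest to $q$ with probability at most $(1-h/n)^{(n/h)\ln n}\le1/n$. The second claim is the triangle inequality. □

*Size.* We have $h\ge B/3$ and $\log n\le B\le n$. The landmarks therefore take $O(n\log n)$ bits. The dictionary has at most $nH/h$ entries and takes $O(nH)$ bits. Since $c\le H\le n$, each radius and each record takes $O(\log n)$ bits. The total per point is $O(H\log n+k_0)=O(d^{1/t}\log d\log n)$.

*The Hamming test.* Fix $q$. The residuals do not depend on $R$. By Lemma 1 and Hoeffding's inequality, a normalized Hamming distance differs from $\theta(u,v(q))/\pi$ by $\delta/(4\pi)$ or more with probability at most $2/n^2$. Assume that this happens for no point, and that the event of Lemma 4 holds. This has probability at least $1-3/n$.

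The slope of $\arccos$ is at most $-1$. So the test accepts every point with $\cos\theta\ge\delta$, and it accepts only points that collide with $q$.

*Length of the list.* Fewer than $h$ points collide with $q$. A listed resolved point has $\|q-x\|<\rho$ by Lemma 3, so there are fewer than $h$ of these. With the landmark, at most $2h-1\le T$ points are listed, and nothing is discarded.

*Quality of the list.* Let $x$ be a nearest neighbor of $q$, at distance $\rho^*$. If $\rho\le c\rho^*$, the landmark is a valid answer. Otherwise, Lemma 4 gives $s\ge\rho-\rho^*>(c-1)\rho^*$. Hence $s>0$, $\rho^*<r$, and $\rho\ge s-\rho^*>s-r$. We show that $x$ is listed.

**Case 1: $x$ is unresolved.** Lemma 2 gives $\cos\theta(u,v(q))\ge\delta$, so the Hamming test accepts $x$.

**Case 2: $x$ is resolved.** By the choice of $r$,
$$(4t+4)r=(c-2)r\le\frac{(c-2)(c+1)}{c(c-1)}\,s<s.$$
Lemma 3 then gives
$$\|q-z\|+(2t+1)r\le\rho^*+(4t+2)r<(4t+3)r<s-r<\rho.\qquad\square$$

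**Tools for the lower bounds.** Write $P_F$ for the orthogonal projection onto a subspace $F$. Random subspaces, and nested sequences of them, are uniform (rotation invariant). We use three known facts.

- **(a)** [9, Theorem 1(i)] Let $G_1,\dots,G_p$ be jointly Gaussian vectors, each standard, with joint covariance at most $\lambda$ times the identity. Then $\mathbb E\prod_i f(G_i)\le\prod_i(\mathbb Ef(G_i)^\lambda)^{1/\lambda}$ for $f\ge0$.
- **(b)** [10] For $b'\le b$, all singular values of a $b\times b'$ standard Gaussian matrix lie within $\sqrt{b'}+y$ of $\sqrt b$, except with probability $2e^{-y^2/2}$.
- **(c)** (Concentration on the sphere.) If $\dim F=b$ and $w$ is a uniform unit vector in $\mathbb R^m$, $m\ge4$, then $\mathbb P[|P_Fw|>\sqrt{b/m}+y]\le e^{-my^2/4}$.

Call a random pair $(V,W)$ *$(\gamma,\zeta)$-mixing* if, for all $f,g$ with values in $[0,1]$,
$$\mathbb E\,f(V)g(W)\le\big(\mathbb Ef(V)\;\mathbb Eg(W)\big)^{1-\gamma}+\zeta.$$

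**Lemma 5.** *Let $p\ge2$ be an integer, and let $E\subset F\subset\mathbb R^m$ be a uniform nested pair of dimensions $a\ge1$ and $b\ge400p^3a$. Then $(E,F)$ is $(1/p,e^{-a})$-mixing.*

*Proof.* Let $G$ be an $m\times b$ standard Gaussian matrix, and let $U$ be an independent uniform $b\times a$ matrix with orthonormal columns. By rotation invariance, the column spans of $GU$ and $G$ have the law of $(E,F)$. Put $\bar f(G)=\mathbb E_Uf(\operatorname{span}GU)$. With independent copies $U_1,\dots,U_p$,
$$\mathbb E\bar f^{\,p}=\mathbb E\prod_{i=1}^pf(\operatorname{span}GU_i).$$

Realize $U_i$ as $\Gamma_i(\Gamma_i^\top\Gamma_i)^{-1/2}$, where $\Gamma=[\Gamma_1\cdots\Gamma_p]$ is a $b\times pa$ standard Gaussian matrix. The spectral norm of $[U_1\cdots U_p]$ is at most the ratio of the largest and smallest singular values of $\Gamma$. Apply (b) with $y=2\sqrt{pa}$, noting that $3\sqrt{pa/b}\le1/(6p)$. Except with probability $2e^{-2pa}\le e^{-pa}$, the square of this norm is at most
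$$\left(\frac{1+1/(6p)}{1-1/(6p)}\right)^2\le1+\frac1p.$$

For such $U_i$, the matrices $GU_i$ satisfy (a) with $\lambda=1+1/p$. Since $f^\lambda\le f$ and $p/\lambda\ge p-1$, we obtain
$$\mathbb E\bar f^{\,p}\le(\mathbb Ef)^{p-1}+e^{-pa}.$$
Hölder's inequality now gives
$$\mathbb Ef(E)g(F)\le(\mathbb E\bar f^{\,p})^{1/p}(\mathbb Eg)^{1-1/p}\le(\mathbb Ef\,\mathbb Eg)^{1-1/p}+e^{-a}.\qquad\square$$

Below, $\mathrm I(\cdot\,;\cdot)$ is mutual information in nats.

**Lemma 6.** *Let $(V,W)$ be $(\gamma,\zeta)$-mixing. Let $Z$ be independent of $W$ given $V$, with $\mathrm I(Z;V)\le\iota$. Suppose that an event $\mathcal E$ determined by $(Z,W)$ would have probability $\pi_0$ if $Z$ and $W$ were independent. Then, for every $K>1$,*
$$\mathbb P[\mathcal E]\le e^{\gamma K}\pi_0^{1-\gamma}+\frac{\iota}{K-1}+e^K\zeta.$$

*Proof.* Let $f_z$ be the density of $V$ given $Z=z$, relative to the law of $V$. Let $g_z(w)$ be the indicator of $(z,w)\in\mathcal E$. Then $\mathbb P[\mathcal E]$ is the average over $z$ of $\mathbb Ef_z(V)g_z(W)$.

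The function $f\ln f-f+1$ is nonnegative, and it is at least $(K-1)f$ where $f>e^K$. So the region $f_z>e^K$ contributes at most $\iota/(K-1)$ on average.

For the remaining region, apply the mixing inequality to $e^{-K}f_z\mathbf 1[f_z\le e^K]$, whose mean is at most $e^{-K}$. The contribution is at most $e^{\gamma K}(\mathbb Eg_z)^{1-\gamma}+e^K\zeta$. Jensen's inequality finishes the proof. □

In each lower bound we draw a random instance, and fix the scheme's randomness so that it succeeds with probability at least $2/3$ on that instance. We write $M$ for the index. If the database is built from independent pieces, their mutual informations with $M$ sum to at most $nk$.

Matrices are rounded to the format, which changes each distance by at most $1/m$. A matrix outside the range of the format is replaced by zero.

**Proof of Theorem 2.** Set
$$L=\lceil c/2\rceil,\quad p=\lfloor d^{1/(24L)}/8\rfloor,\quad\kappa=400p^3,\quad a=\lfloor d^{1/4}\rfloor,\quad\gamma=2L/p.$$
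Then $\kappa^{2L}a\le m$, and $\gamma\le1/2$ for large $d$.

Let $F_1\subset\dots\subset F_{2L}$ be uniform nested subspaces of $F_{2L+1}=\mathbb R^m$, with $\dim F_j=\kappa^{j-1}a$ for $j\le 2L$. Let $V=(F_1,F_3,\dots,F_{2L-1})$ and $W=(F_2,F_4,\dots,F_{2L})$. Define
$$x(V)=\sum_{i=1}^LP_{F_{2i-1}},\qquad q(W)=\sum_{i=1}^LP_{F_{2i}}-\tfrac12\mathrm{Id}.$$

*Distances.* The matrix $q(W)-x(V)$ is a projection minus $\frac12\mathrm{Id}$, so its norm is $1/2$.

Now let $V'$ be independent of $W$, and let $w$ be a uniform unit vector in the smallest subspace of $V'$. Then
$$w^\top\big(x(V')-q(W)\big)w\ge L+\tfrac12-L|P_{F_{2L}}w|^2.$$
By (c) with $y=1/(4\sqrt L)$, this is at least $L+1/4$, except with probability $e^{-m/(64L)}$. For large $m$, the ratio of the two distances exceeds $2L\ge c$, even after rounding.

*Mixing.* We claim that $(V,W)$ is $(\gamma,2Le^{-a/2})$-mixing.

For $1\le j\le2L+1$, define hybrid $j$ as follows. Draw two uniform nested sequences $F$ and $F'$ that agree at levels $j$ and above, and are conditionally independent below. Take $V$ from $F$ and $W$ from $F'$. Let $\beta_j$ be the value of $\mathbb Ef(V)g(W)$ in hybrid $j$. Hybrid 2 gives the true law of $(V,W)$, since $W$ does not use level 1. Hybrid $2L+1$ makes $V$ and $W$ independent.

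Let $2\le j\le2L$, and suppose that $j$ is odd. The even case follows by exchanging the roles of $V$ and $W$. Condition on the common levels above $j$. Averaging over the lower levels turns $f$ into a function of $F_j$, and $g$ into a function of $F'_{j-1}$. Inside $F_{j+1}$, these two subspaces form a uniform nested pair in hybrid $j$, and are independent in hybrid $j+1$. Lemma 5 and Jensen's inequality give
$$\beta_j\le\beta_{j+1}^{1-1/p}+e^{-a}.$$
Iterate this bound, using the subadditivity of $y\mapsto y^{1-1/p}$ and the inequality $(1-1/p)^{2L}\ge1-\gamma\ge1/2$. The claim follows.

*The instance.* Let $x_i=x(V_i)$, with independent $V_i$. Choose $I$ uniformly, draw $W$ from its conditional law given $V=V_I$, and query $q(W)$. Since $ne^{-m/(64L)}=o(1)$, the point $x_I$ is the only valid answer with probability $1-o(1)$.

Apply Lemma 6 with $Z=(M,I)$ and the event that $I$ is listed. Here $\mathrm I(Z;V_I)\le k$ and $\pi_0\le T/n$. Take $K=\ln(n/T)/(4\gamma)$. Then $2<K\le d^{1/6}$, so $2Le^{K-a/2}=o(1)$. We obtain
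$$\frac23-o(1)\le\left(\frac Tn\right)^{1/4}+\frac k{K-1}\le\frac14+\frac k{K-1}.$$
Hence $k=\Omega(K)=\Omega\big((p/L)\log(n/T)\big)$. Since $24L\le12c+24$, the theorem follows. □

**Proof of Theorem 3.** Set $p=\lfloor m^{1/4}/7\rfloor$ and $\ell=\lceil4c\rceil$. For $0\le j\le\ell$, let $b_j=\lfloor m/4\rfloor+(\ell-j)p$. For large $d$, both $b_j$ and $m-b_j$ are at least $400p^4$.

*The instance.* Divide the positions into clusters of size $4T$, with possibly one smaller cluster left over. Each cluster has an independent matrix $Y$ with independent $N(0,m^4)$ entries. Its points are $Y+\ell P_{E_i}$, where the $E_i$ are independent $p$-dimensional subspaces.

Choose a uniform position $I$ in the full clusters. From now on, $Y$ denotes the matrix of its cluster, and $E=E_I$. The query is $Y+\ell P_E+P_F$, where $F$ is an independent subspace of dimension $b_\ell$.

The query is at distance 1 from $x_I$. For any other $i$ in the same cluster, apply (c) to a uniform unit vector of $E$. This gives $\|P_E-P_{E_i}\|\ge3/4$, except with probability $e^{-m/64}$. Then $x_i$ is at distance at least $3c-1\ge2c$ from the query.

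A point of another cluster is within distance $\ell$ of the query with probability at most $2^{-d}$, because all $d$ entries would have to be that close. All entries lie in the range of the format with probability $1-o(1)$. By a union bound, $x_I$ is the only valid answer with probability $1-o(1)$.

*Hybrids.* Keep the database fixed and change only the query. Let $\pi_j$ be the probability that $I$ is listed for the query
$$Y+jP_E+P_F,$$
where $F$ is independent and has dimension $b_j$. Define $\pi_j^{\supset}$ and $\pi_j^{\perp}$ in the same way, with $F$ uniform subject to $F\supset E$ and to $F\perp E$, respectively.

We have $\pi_\ell\ge2/3-o(1)$. Also $\pi_0\le1/4$, because that query does not depend on the choice of $I$ within its cluster. If $F\perp E$, then $P_E+P_F=P_{E\oplus F}$. Therefore
$$\pi_j^\perp=\pi_{j-1}^{\supset}.\tag{2}$$

Fix $j$, and put $Y'=Y+jP_E$ and $Z=(M,I,Y')$. The event that $I$ is listed is determined by $(Z,F)$. The formula for the divergence between Gaussians gives $\mathrm I(E;Y'\mid I)\le j^2p/(2m^4)\le1$. Since the clusters are independent,
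$$\mathrm I(E;M\mid I,Y')\le \mathrm I(E,Y';M\mid I)\le\frac{nk}{\lfloor n/(4T)\rfloor}\le8Tk.$$
Thus $\mathrm I(E;Z)\le1+8Tk$.

Lemma 5 applies to $(E,F)$ when $F\supset E$, and to $(E,F^\perp)$ when $F\perp E$. In each case, apply Lemma 6 with $K=\sqrt p$, both to our event and to its complement. Using $y^{1-1/p}\le y+1/p$ on $[0,1]$, we get
$$|\pi_j^{\supset}-\pi_j|+|\pi_j^\perp-\pi_j|=O\big((Tk+1)/\sqrt p\big).$$
Together with (2), this gives
$$\frac5{12}-o(1)\le\pi_\ell-\pi_0=O\big(\ell(Tk+1)/\sqrt p\big).$$
So $Tk+1=\Omega(d^{1/16}/c)$. This bound tends to infinity, which proves the theorem. □

**Proof of Theorem 4.** Extend the norm to $\mathbb R^N$ by
$$\|w\|'=\min_{y\in\mathbb R^d}\big(\|y\|+\|w-Ay\|_1\big).$$
Then $\|Ay\|'=\|y\|$ and $\|w\|'\le\|w\|_1$. We identify each vector with its image under $A$ and drop the prime. Choose landmarks as in Algorithm 1, and set $\eta=\epsilon/24$ and $\gamma=\eta/(4D)$.

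*The state of a point.* Let $x$ be at distance $s>0$ from its nearest landmark $x^\circ$. Let $\tilde s$ be the power of two in $(s/2,s]$, and put $\lambda=2D\tilde s$ and $\omega=\eta\tilde s$. Since $\|x-x^\circ\|_1\le\lambda$, there is a distribution $\nu$ on the $2N$ signed coordinate vectors such that
$$x=x^\circ+\lambda\,\mathbb E_{\xi\sim\nu}\,\xi.$$
The state of $x$ is a distribution $\mu$ on the same set, initially uniform. Its center is $z=x^\circ+\lambda\,\mathbb E_{\xi\sim\mu}\xi$.

For a query $q$, choose by a fixed rule a linear functional $\varphi$ of dual norm at most 1 with $\varphi(q-z)=\|q-z\|$. It takes values in $[-1,1]$ on the signed coordinate vectors. Say that $x$ collides with $q$ if $\varphi(x-z)\ge\omega/2$. Equivalently, $\mathbb E_\nu\varphi-\mathbb E_\mu\varphi\ge\gamma$.

*Construction.* While some $q\in\mathcal U$ collides with at least $h$ points, add it to the dictionary. For each colliding point, record the position of $q$, multiply $\mu$ by $e^{\gamma\varphi}$, and normalize. By Hoeffding's lemma, this decreases $\mathrm{KL}(\nu\|\mu)$ by
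$$\gamma\,\mathbb E_\nu\varphi-\ln\mathbb E_\mu e^{\gamma\varphi}\ge\gamma^2-\gamma^2/2=\gamma^2/2.$$
The divergence starts at no more than $\ln(2N)$, so each point moves at most $H'=2\gamma^{-2}\ln(2N)$ times. As before, we may assume $H'\le n$.

For each point, store its landmark's position, $\tilde s$, its records, and the smallest multiple $\alpha$ of $\omega$ with $\alpha\ge\|x-z\|$. Also store $\lceil16\gamma^{-2}\ln n\rceil$ independent samples from $\nu$. Since $\|x-z\|\le2\lambda$, the number $\alpha$ takes $O(\log(1/\gamma))$ bits. With the landmarks and the dictionary, the total is $O(\gamma^{-2}\log(2N)\log n)$ bits per point.

*Query.* List the nearest landmark, at distance $\rho$. For each point, recover $z$ and estimate $\varphi(x-z)$ from the samples. List the point if $\|q-z\|+\alpha<\rho$, or if the estimate is at least $3\omega/4$. Keep at most $T$ points.

With probability at least $1-3/n$, the event of Lemma 4 holds and, by Hoeffding's inequality, every estimate has error less than $\omega/4$. Then the first rule lists only points closer than $\rho$, and the second lists only colliding points. So at most $2h-1\le T$ points are listed.

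Let $x$ be a nearest neighbor, at distance $\rho^*$. We may suppose that $\rho>(3+\epsilon)\rho^*$, since otherwise the landmark is valid. Lemma 4 gives $0<s\le2\rho$, so $\omega\le2\eta\rho$.

If $\|q-z\|\ge\rho^*+\omega$, then $\varphi(x-z)\ge\|q-z\|-\rho^*\ge\omega$, and the second rule lists $x$. Otherwise $\alpha<2\rho^*+2\omega$, and
$$\|q-z\|+\alpha<3\rho^*+3\omega<\left(\frac3{3+\epsilon}+\frac\epsilon4\right)\rho\le\rho.$$
In this case the first rule lists $x$. □

**Proof of Theorem 5.** Choose $\eta>0$ with $3-8\eta>c(1+8\eta)$. Normalized random sign vectors give $2^{\Omega(\eta^2d)}$ unit vectors in $\mathbb R^{d-1}$ whose pairwise inner products have magnitude at most $\eta$. Let $e_0\in\mathbb R^d$ be a unit vector orthogonal to all of them.

Let $\ell=\lceil2\log n\rceil$. Consider tables $x$ with $J$ rows of $\ell$ bits, and pairs $q=(j,w)$ with $1\le j\le J$ and $w\in\{0,1\}^\ell$. Say that $x$ *matches* $q$ if row $j$ of $x$ equals $w$. We can take $J\ge1$ with $J\ell=\Omega_c(d)$ and still assign distinct vectors $e_x$ and $e_q$ from our family to all tables and pairs.

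Represent $x$ by $e_x$ and $q$ by $e_q+e_0$. These vectors form the format. Define
$$\|y\|=\max\Big\{\tfrac12|y|,\ \max_{x\text{ does not match }q}\big|\langle e_0+2e_x-2e_q,\,y\rangle\big|\Big\}.$$
Then $|y|/2\le\|y\|\le5|y|$. For $y=e_{x'}-e_{q'}-e_0$, we have $|y|\le2$, and the inner product above is within $8\eta$ of
$$-1+2\cdot\mathbf 1[x=x']+2\cdot\mathbf 1[q=q'].$$
So matching pairs are at distance at most $1+8\eta$, and non-matching pairs are at distance at least $3-8\eta$.

Take $n$ independent uniform tables. Choose $I$ and $j$ uniformly, let $w$ be row $j$ of table $I$, and query $(j,w)$. With probability at least $1-1/n$, no other table matches. Hence $I$ is listed with probability at least $0.6$ for large $n$.

If $w$ were independent of $Z=(M,I,j)$, this probability would be at most $T/n\le n^{-1/2}$. The data processing inequality therefore gives $\mathrm I(Z;w)\ge0.3\ln n-\ln2$. On the other hand, the $nJ$ rows are independent, so $\mathrm I(Z;w)\le k/J$. Thus $k=\Omega(J\log n)=\Omega_c(d)$. □
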